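# UNIVERSAL COORDINATION BEYOND COUNTABLE KNOWLEDGE SETS, AND THE COMPUTATIONAL POWER IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little two strangers must share in order to miscoordinate only finitely often in a repeated two-action coordination game with perfect monitoring. Leshno and Sudan showed that every countable set of coordinateable strategies has a randomized universal strategy that also coordinates with itself and with its label switch. We strengthen this theorem in three ways. First, for each countable group of time-varying relabelings we give one class of strategies that contains a universal strategy for every such set, and any two of its members coordinate after every history. Second, if countably many action sequences suffice to coordinate with all the opponents, then any set of fewer than $\operatorname{cov}(\mathcal M)$ opponents can be handled, and this cardinal is optimal. Third, we determine exactly which oracles compute a universal strategy for the coordinateable polynomial-time strategies, and for the coordinateable computable strategies. The halting problem is not enough in either case.

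## 1. Introduction

A communication standard is useful because its users can adopt it separately. Devices built by different engineers, with different partners in mind, still work with each other. We ask whether strangers who have to learn a common language can have a standard of this kind. How many partners can it accommodate, and how much computation does it take?

We use the model of Leshno and Sudan (2013). Alice and Bob repeatedly choose between two actions, and want their choices to differ only finitely often, with probability one. Alice knows that Bob's strategy lies in a set $O$, her knowledge set. A strategy that succeeds against every member of $O$ is **universal** for $O$. A strategy is **coordinateable** if, after any history, some partner can still succeed with it. The main theorem of Leshno and Sudan (their Theorem 3) extends any countable set of coordinateable strategies to one that is closed under switching the two labels and contains its own universal strategy.

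That theorem has both players derive their strategy from the same knowledge set, and lets their labels differ only by a switch that is the same in all periods. Theorem 1 removes both restrictions. Fix a countable group of relabelings that may vary over time, such as all computable ones. We give a single class of strategies, any two of which coordinate after every history, that contains a universal strategy for *every* countable coordinateable set. Each player can choose from this class without knowing the other's knowledge set.

The same class handles uncountable knowledge sets. It handles countable unions of jointly coordinateable sets, which include the set of all coordinateable finite machines with real-valued probabilities. It also handles any set of fewer than $\operatorname{cov}(\mathcal M)$ strategies, provided that countably many action sequences suffice to coordinate with them. Here $\operatorname{cov}(\mathcal M)$ is the least number of nowhere dense sets that cover the real line. It is always uncountable, and it equals the continuum under Martin's axiom. Theorem 2 shows that this cardinal is optimal and that the two remaining countability assumptions are necessary.

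We then turn to computation. Leshno and Sudan point out that their construction need not be computable. Theorem 3 finds the exact requirement. An oracle computes a universal strategy for the coordinateable polynomial-time strategies if and only if it computes a function that no limit-computable function dominates. For all coordinateable computable strategies, it must in addition be high or of PA degree. The lower bounds hold for ordinary universality, while the upper bounds deliver all the guarantees of Theorem 1. For these two knowledge sets, symmetry therefore requires no additional oracle power.

**1.1. Related and prior work.** The closest work is Leshno and Sudan (2013), which builds on Goldreich et al. (2012). We take from it the use of stages measured in miscoordinations, the random choice between a passive and an active role, and password opponents. Its Section 6 suggests informally that the players need not run the same universal strategy, and Theorem 1 provides such a guarantee. Our treatment of countable unions is a direct adaptation of its argument. Countable unions play a similar part in Wu and Santhanam (2020) and Lu (2023).

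Our predictor is the weighted majority rule of Barzdin and Freivalds (1972). Extracting a list of sequences from a successful predictor is also classical; see Kalociński and Steifer (2025) for a recent version. Like Kalai and Lehrer (1993), we use the merging theorem of Blackwell and Dubins (1962).

Knoblauch (1994) and Nachbar and Zame (1996) exhibit computable strategies with no computable best response. Lattimore and Hutter (2011) and Loftin and Oliehoek (2022) defeat learners by outwaiting their experiments, an idea we use in Section 6. Wyeth et al. (2025) obtain limit-computable learners in general games when the goal is approximate optimality.

We rely on characterizations due to Bartoszyński (1987), Jockusch (1972) and Andrews et al. (2014), stated where they are used. The parallel between Theorems 2 and 3 is an instance of a known analogy between cardinals and oracles; see Monin and Nies (2017).

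**1.2. Organization of this paper.** Section 2 gives two examples and Section 3 sets up the model. Section 4 constructs the class of strategies. Section 5 proves the impossibility results, and Section 6 treats computable opponents. Section 7 concludes.

## 2. Labels and passwords

The first example, adapted from Leshno and Sudan, shows why relabelings should vary over time.

**Example 1.** In each period Alice and Bob choose between two restaurants in a new city, and each privately calls one of them 0. If their labels always agree or always disagree, a rule from Crawford and Haller (1990) suffices: toss coins until the first meeting, and keep the label that produced it. But if Alice labels by distance and Bob by name, their labels disagree in some cities and agree in others, and the rule fails.

The second example shows why predicting the other player is not enough.

**Example 2.** Bob tosses coins until Alice submits a number $n$ by playing $n$ zeros and then a one. He then plays 0 while searching for a reason to reject $n$. If he finds one, he resumes tossing coins and waits for another number.

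Alice knows what to play in the long run, but she must also find a password, and she cannot tell when she has found it. These two tasks account for the two conditions in Theorem 3.

## 3. Model and Definitions

In each period $t=0,1,\dots$ both players choose an action in $\{0,1\}$. A history $h$ is a finite sequence of action pairs. Its length is $|h|$, and $m(h)$ is its number of miscoordinations, that is, of unequal pairs. A strategy $S$ gives a probability $S(b\mid h)$ to each action $b$ after each history. Each player reads histories with her own action first, and we leave this change of viewpoint implicit. A sequence $z\in\{0,1\}^{\mathbb N}$ is identified with the strategy that plays $z_t$ in period $t$. The all-zero sequence is $\mathbf 0$.

Let $\mathbb P_h^{U,S}$ be the law of the play that continues $h$ when Alice uses $U$ and Bob uses $S$, randomizing independently. We omit $h$ when it is empty. We write $h_t$ for the first $t$ periods of the play, and $F$ for the event of infinitely many miscoordinations.

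**Definition 1.** Strategies $U,S$ **eventually coordinate** if $\mathbb P^{U,S}(F)=0$. They **coordinate after every history** if $\mathbb P_h^{U,S}(F)=0$ for all $h$. The strategy $U$ is **universal** for $O$ if the first property holds for all $S\in O$, and **strongly universal** if the second does. A strategy $S$ is **coordinateable** if for each $h$ some $C$ has $\mathbb P_h^{C,S}(F)=0$.

The last notion is that of Leshno and Sudan, with histories as states.

For $x\in\{0,1\}^{\mathbb N}$, let $h\oplus x$ be $h$ with both actions flipped in each period $t$ with $x_t=1$. The **relabeling** of $S$ by $x$ is
$$S^x(b\mid h)=S(b\oplus x_{|h|}\mid h\oplus x).$$
The all-one sequence gives the label switch. A **group of relabelings** $\Gamma$ is a group of sequences under $\oplus$ that contains the all-one sequence. We write $O^\Gamma=\{S^x:S\in O,\ x\in\Gamma\}$.

Starting at $h$, repeatedly draw an action from $S$ and record it as the action of both players. Let $\mu_h^S$ be the law of the actions drawn, and let $\mu_h^S(z)$ be the mass it gives to $(z_t)_{t\ge|h|}$. This is the probability that $S$ never miscoordinates with $z$ after $h$. Call $z$ a **convention** of $S$ if $\mu_h^S(z)>0$ for some $h$. A probability measure has countably many atoms, so each strategy has countably many conventions. A play **ends in** $z$ if both players follow $z$ from some period on.

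**Definition 2.** Given a set $Z$ of sequences, $O$ is **$Z$-coordinateable** if for each $S\in O$ and each $h$ there is a $C$ such that, $\mathbb P_h^{C,S}$-almost surely, the play ends in a member of $Z$.

**Definition 3.** $O$ is **jointly coordinateable** if there is a $\delta>0$ with the following property. For each $h$ there are a strategy $C_h$ and an integer $m_h$ such that, for every $S\in O$, the $\mathbb P_h^{C_h,S}$-probability of at most $m_h$ further miscoordinations is at least $\delta$.

We will use three elementary facts.

**Lemma 1.** *Let $\mathbb P=\mathbb P_h^{C,S}$, and let $E$ be an event.*

*(a) Suppose that for some $\delta>0$, almost every play in $E$ has $\mathbb P(E\mid h_t)\le1-\delta$ for infinitely many $t$. Then $\mathbb P(E)=0$.*

*(b) If $\mathbb P(E)=1$, then $\mathbb P_h^{D,S}(E)=1$ for some deterministic $D$.*

*(c) Almost every play outside $F$ ends in a sequence $z$ with $\mu_{h_t}^C(z)\to1$ and $\mu_{h_t}^S(z)\to1$.*

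*Proof.* Part (a) follows from Lévy's zero-one law. For (b), draw $D$ by sampling an action from $C$ independently at every history. Then $\mathbb P$ is the average of the laws $\mathbb P_h^{D,S}$.

For (c), fix a history $g$ extending $h$. The probability that both players continue $g$ with a given finite word is the product of its probabilities under $\mu_g^C$ and $\mu_g^S$. On plays with no miscoordination after $g$, the law $\mathbb P_g^{C,S}$ is therefore the restriction of $\mu_g^C\times\mu_g^S$ to the diagonal. By Fubini's theorem, this restriction is carried by the common atoms. Along a common atom, $\mu_{h_t}^C(z)$ and $\mu_{h_t}^S(z)$ are tails of positive infinite products, so they tend to 1. There are only countably many $g$. □

For a deterministic strategy $P$, say that $P$ **mispredicts** period $t$ if $P(h_t)$ differs from the opponent's action in that period. Call $P$ a **$Z$-predictor** if each $z\in Z$ has a constant $k$ such that, for every $s$, $P$ mispredicts at most $4s+k$ periods of any history in which the opponent follows $z$ from period $s$ on.

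To construct predictors, take any list of strategies $M_1,M_2,\dots$. Let $M_{j,s}$ mix uniformly before period $s$ and follow $M_j$ afterwards. Writing $b_t$ for the opponent's actions in $h$, put
$$L(h)=\sum_{j\ge1,\ s\ge0}2^{-j-s-1}\prod_{t<|h|}M_{j,s}(b_t\mid h_t),
\qquad
\xi(b\mid h)=\frac{L(h\cdot(a,b))}{L(h)}.$$
Here $L$ is positive and equals 1 at the empty history. The ratio does not depend on $a$, and it defines a strategy $\xi$. Let $P(h)$ be any action with $\xi(P(h)\mid h)\ge1/3$.

**Lemma 2.** *$P$ is a $Z$-predictor for the set $Z$ of sequences on the list. Moreover, $\mathbb P_h^{U,M_j}$ is absolutely continuous with respect to $\mathbb P_h^{U,\xi}$ for all $U$, $j$ and $h$.*

*Proof.* $L$ never increases along a play, and each misprediction multiplies it by at most $2/3$. If $M_j=z$ and the opponent follows $z$ from period $s$ on, then $L\ge2^{-j-2s-1}$. So there are at most $4s+2j+2$ mispredictions.

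The law $\mathbb P_h^{U,\xi}$ is the mixture of the laws $\mathbb P_h^{U,M_{j,s}}$, with weights proportional to the terms of $L(h)$. The term with $s=|h|$ is positive, and its law is $\mathbb P_h^{U,M_j}$. □

## 4. Symmetric Universal Coordination: positive results

We replace countability by either of two conditions.

**(A)** *$O$ is a countable union of jointly coordinateable sets.*

**(B)** *$|O|<\operatorname{cov}(\mathcal M)$, and $O$ is $Z$-coordinateable for some countable $Z$.*

A countable set of coordinateable strategies satisfies both. For (A), split it into singletons. For (B), let $Z$ consist of the conventions of its members and apply Lemma 1(c). Under the continuum hypothesis (B) covers only countable sets. Condition (A) covers uncountable sets with no set-theoretic assumption.

**Example 3.** Consider the coordinateable machines with finitely many states, deterministic transitions, and an arbitrary mixed action at each state. Divide them into countably many families according to the transition diagram and initial state, the supports of the mixed actions, and an integer $n$ such that all nonzero probabilities are at least $1/n$.

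Fix a history and one member $S$ of a family with $k$ states. By Lemma 1(c), Alice can reach with positive probability a state at which $\mu^S$ has an atom of mass above $1-1/n$. Every step along this atom must have probability 1. The state is reachable by a positive-probability path of length at most $k$. The same path and the same atom serve the whole family, with $\delta=n^{-k}$ and $m_h=k$. So (A) holds.

**Theorem 1.** *Let $\Gamma$ be a countable group of relabelings. There is a set $\mathcal U$ of coordinateable strategies, closed under $\Gamma$ and depending only on $\Gamma$, with the following properties.*

1. *Any two members of $\mathcal U$ coordinate after every history.*
2. *If $O$ satisfies (A) or (B), then some $U\in\mathcal U$ is strongly universal for $O^\Gamma\cup\mathcal U$.*

The members of $\mathcal U$ reserve some stages for each other and use the rest as they please. Their stages may have very different lengths. What keeps them compatible is that each player fixes the length of a stage before choosing what to do in it.

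**Definition 4.** A strategy is **patient** if it has the following form, for some $\Gamma$-predictor $P$. Play is divided into stages, the first starting at the empty history. A stage starting at $h$ has an integer **quota** $N(h)\ge10(|h|+1)$. The next stage starts at the first history with $N(h)$ miscoordinations in total, counted from period 0. The player mixes uniformly in the first period of each stage.

- If she played 0, the stage is **passive**, and she plays 0 for the rest of it.
- If she played 1, she mixes uniformly in the second period too. If this second action is 0, the stage is **listening**, and she follows $P$ for the rest of it. Otherwise the stage is **free**, and her remaining actions in it are unrestricted.

The three kinds of stage have probabilities $1/2$, $1/4$ and $1/4$. The stages and their kinds can be read from any history, including one of probability zero. We set
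$$\mathcal U=\{U^x: U\text{ is patient},\ x\in\Gamma\}.$$

*Proof of Theorem 1, part 1.* After a common relabeling, the two strategies are $U$ and $V^x$, with $U,V$ patient and $x\in\Gamma$. Each player sees the other's passive play as the sequence $x$. Let $k$ be a constant for $x$ that works for both predictors. Fix any starting history.

Call a stage *leading* if its quota is at least that of the other player's stage containing its first period. On $F$ there are infinitely many leading stages. To see this, compare the current quotas at any time. If they are equal, both players start their next stages together, and one of these is leading. Otherwise the player with the smaller quota starts stages with increasing quotas, all within the other's current stage, until one is leading.

Suppose that one player, say Alice, starts a leading stage in period $s$, where $5s>k+2$. Let $E$ be the event that

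- this stage is passive;
- Alice's next stage, if there is one, is passive;
- Bob's next stage after the one containing period $s$, if there is one, is listening.

These requirements concern distinct coins not yet tossed, so $E$ has probability at least $1/16$ given $h_s$.

We claim that $E$ excludes $F$. If both occur, Bob's next stage starts in some period $s'>s$. Alice's next stage starts no earlier, because her current stage is leading. Both new quotas therefore exceed $10s'$. Until the total number of miscoordinations reaches $10s'$, Alice plays 0 from period $s$ on, and Bob follows his predictor from period $s'+2$ on. His predictor thus makes at least $10s'-(s'+2)>4s+k$ mispredictions, which is impossible.

So $F$ has conditional probability at most $15/16$ at the start of every late leading stage, and $F$ is null by Lemma 1(a). In particular, each member of $\mathcal U$ coordinates with itself after every history, and so is coordinateable. □

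Conditions (A) and (B) both pass from $O$ to $O^\Gamma$, since $\Gamma$ is countable. For part 2 it is therefore enough to find a patient strategy that is strongly universal for $O$.

*Proof of part 2 under (A).* Write $O$ as a union of jointly coordinateable sets $O_n$, with constants $\delta_n$. Assign the stage numbers to the indices $n$ so that each index receives infinitely many. Take any $\Gamma$-predictor from Lemma 2.

Consider a stage that is assigned to $n$ and starts at $h$. For each extension $g$ of $h$ by two periods, take $C_g$ and $m_g$ from Definition 3 for $O_n$. Choose an admissible quota larger than all the numbers $|g|+m_g$. If the stage is free and its first two periods produce $g$, follow $C_g$.

Against $S\in O_n$, each stage assigned to $n$ lasts forever with conditional probability at least $\delta_n/4$. On $F$ infinitely many such stages start, so Lemma 1(a) applies. □

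**4.1. Schedules.** Under (B) there may be too many opponents to give each a turn. We show instead that almost every way of filling the free stages, in the sense of Baire category, works for a given opponent.

A **block** from $t$ to $T>t$ assigns a **plan** to each history $g$ with $t\le|g|\le T$. A plan is a deterministic strategy for periods $|g|,\dots,T-1$, so a block is a finite object. A **schedule** $G$ is an infinite sequence of blocks. The first starts at 0, and each later one starts where its predecessor ends. There are countably infinitely many choices at each step, so the schedules form a copy of $\mathbb N^{\mathbb N}$.

Given a $\Gamma$-predictor $P$, define the patient strategy $U(P,G)$ as follows. A stage that starts in period $s$, in the block with $t\le s<T$, has **deadline** $T$ and quota $10T$. Suppose it is free, and its first two periods produce the history $g$. Then the player follows the plan for $g$ in any remaining periods before $T$, and follows $P$ after that.

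A stage cannot end before its deadline. It never ends if there is no miscoordination from its deadline on.

**Lemma 3.** *Let $\{S\}$ be $Z$-coordinateable, and let $P$ be a $(Z\cup\Gamma)$-predictor. For a comeager set of schedules $G$, the strategies $U(P,G)$ and $S$ coordinate after every history.*

*Proof.* Fix the blocks up to time $t$. Call the next block *good* if, whatever blocks follow it, $\mathbb P_h^{U(P,G),S}(F)\le15/16$ for all $h$ of length $t$. We show that a good block exists.

Let $\sigma$ be the first period, at or after $t$, in which a stage starts, with $\sigma=\infty$ if there is none. The play before $\sigma$ depends only on the blocks already fixed. There are finitely many $h$ of length $t$, so we can choose $t'\ge t$ with $\mathbb P_h(t'<\sigma<\infty)\le1/2$ for all of them.

For each $g$ with $t\le|g|\le t'+2$, Lemma 1(b) gives a deterministic $C_g$ under which the play from $g$ almost surely ends in a member of $Z$. On such a play $P$ mispredicts finitely often. Let $E_T$ be the event that, in every period from $T$ on, both players take the action recommended by $P$. Then $\mathbb P_g^{C_g,S}(E_T)\to1$. Choose $T\ge t'+2$ so that this probability is at least $1/2$ for all these $g$.

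Switching from $C_g$ to $P$ at time $T$ cannot lower the probability of $E_T$. Indeed, given $h_T$, this event is a single play, whose probability under $C_g$ is either zero or its probability under $P$.

Let the new block end at $T$ and use the plans $C_g$, with arbitrary plans elsewhere. If $\sigma=\infty$, then $F$ fails. If $\sigma\le t'$, the new stage is free with probability $1/4$, and then $F$ fails with probability at least $1/2$. Hence
$$\mathbb P_h(F^c)\ \ge\ \mathbb P_h(\sigma=\infty)+\tfrac18\,\mathbb P_h(\sigma\le t')\ \ge\ \tfrac1{16},$$
and the block is good.

For each $n$, the schedules with at least $n$ good blocks therefore form a dense open set. By Lemma 1(a), every schedule in the intersection of these sets has the required property. □

*Proof of part 2 under (B).* Take a $(Z\cup\Gamma)$-predictor $P$ from Lemma 2. Each $S\in O$ excludes a meager set of schedules. Like the real line, $\mathbb N^{\mathbb N}$ is not a union of fewer than $\operatorname{cov}(\mathcal M)$ meager sets. So some $U(P,G)$ is strongly universal for $O$. □

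Taking $O'=(O\cup\{U\})^\Gamma$ gives the following statement, which contains Theorem 3 of Leshno and Sudan.

**Corollary 1.** *Let $O$ be a countable set of coordinateable strategies and $\Gamma$ a countable group of relabelings. There is a countable set $O'\supseteq O$ of coordinateable strategies, closed under $\Gamma$, that contains a strategy strongly universal for $O'$.*

## 5. Large Knowledge Sets: Impossibility Results

We now show that neither clause of (B) can be relaxed, and that $\Gamma$ must be countable.

**Theorem 2.**

1. *If $O$ has a strongly universal strategy, then $O$ is $Z$-coordinateable for some countable $Z$.*
2. *A strategy $U$ eventually coordinates with $U^x$ for at most countably many $x$.*
3. *There is a $\{\mathbf 0\}$-coordinateable set of cardinality $\operatorname{cov}(\mathcal M)$ that has no universal strategy.*

Part 3 uses opponents like the one in Example 2. Let $N_t\in\mathbb N\cup\{\infty\}$ be the number of consecutive zeros that Alice plays starting in period $t$. In a **trial** begun in period $t$, Bob mixes uniformly up to and including the first period in which Alice plays 1. The number $N_t$ is her **guess**.

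Let $R$ be the strategy that always mixes uniformly. A history of length $t$ is at most $2^t$ times as likely against any $S$ as against $R$. So if $S$ begins trials at specified histories, then for every $B\subseteq\mathbb N$,
$$\mathbb P^{U,S}(\text{a trial begins in period }t\text{ and }N_t\in B)\ \le\ 2^t\,\mathbb P^{U,R}(N_t\in B).\tag{1}$$
Also, by Lemma 1(c), almost every play in which Bob mixes uniformly infinitely often belongs to $F$.

We use the following theorem of Bartoszyński (1987); see also Bartoszyński and Judah (1995, Section 2.4). *There is a family of $\operatorname{cov}(\mathcal M)$ functions $\mathbb N\to\mathbb N$ such that every function $\mathbb N\to\mathbb N$ differs from some member at all but finitely many arguments.* The coding of tuples below comes from the same literature.

*Proof of Theorem 2.* For part 1, let $Z$ be the set of conventions of the universal strategy, and apply Lemma 1(c).

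For part 2, suppose $U$ and $U^x$ eventually coordinate. By Lemma 1(c) they share a convention $z$. Then $z$ and $z\oplus x$ are both conventions of $U$, which leaves countably many possibilities for $x$.

For part 3, let $I=\{(t,i):t\ge0,\ 1\le i\le4^{t+1}\}$. Transfer Bartoszyński's family to $I$ and close it under finite changes. This gives a family $\Phi$ of size $\operatorname{cov}(\mathcal M)$ such that every function $I\to\mathbb N$ differs everywhere from some $f\in\Phi$. For each $t$, identify $\mathbb N$ with the set of $4^{t+1}$-tuples of natural numbers. Let $\pi_f(t)$ be the number identified with $(f(t,i))_i$.

The strategy $S_f$ runs trials one after another. If a trial begun in period $t$ yields the guess $\pi_f(t)$, it plays 0 forever. From any history, Alice can end the current trial and guess correctly in the next. So $O=\{S_f:f\in\Phi\}$ is $\{\mathbf 0\}$-coordinateable.

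Let $U$ be any strategy. Call $n$ *heavy for $t$* if $\mathbb P^{U,R}(N_t=n)\ge4^{-t-1}$. At most $4^{t+1}$ numbers are heavy for $t$. Let $q(t,i)$ be the $i$-th coordinate of the $i$-th heavy number, or 0 if there is none. Choose $f\in\Phi$ that differs from $q$ everywhere. Then $\pi_f(t)$ is never heavy for $t$.

By (1), the probability that $U$ ever guesses correctly against $S_f$ is at most $\sum_t2^t4^{-t-1}=1/2$. Otherwise $S_f$ mixes forever. So $U$ is not universal for $O$. Finally, $|O|\le\operatorname{cov}(\mathcal M)$, and Theorem 1 forces equality. □

**Corollary 2.** *Let $|O|<\operatorname{cov}(\mathcal M)$. Then $O$ has a strongly universal strategy if and only if it is $Z$-coordinateable for some countable $Z$. In that case it has one in $\mathcal U$.*

## 6. Computable Opponents: exact requirements

A strategy is **$X$-computable** if a Turing machine with oracle $X$ can approximate its probabilities to any requested precision. It is **polynomial-time** if its probabilities are rationals computed exactly in time polynomial in $|h|$. Let $O_{\rm poly}$ and $O_{\rm comp}$ be the sets of coordinateable strategies that are polynomial-time and computable, respectively.

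We write $\emptyset'$ for the halting problem. *Limit-computable* means $\emptyset'$-computable. Call $X$ **escaping** if it computes a function $q:\mathbb N\to\mathbb N$ such that, for every limit-computable $f$, we have $q(t)>f(t)$ infinitely often. The oracle $X$ is **high** if $X'$ computes $\emptyset''$. It is **PA** if it computes a complete consistent extension of Peano arithmetic. We use three published results.

- *Andrews et al. (2014).* $X$ is escaping if and only if it computes a weakly 2-generic sequence. This is a binary sequence with a prefix in every dense set of strings that is computably enumerable in $\emptyset'$. A set of strings is dense if every string has an extension in it.
- *Jockusch (1972).* $X$ is high or PA if and only if it uniformly computes a list of binary sequences that includes all the computable ones.
- *Blackwell and Dubins (1962).* If a law $Q$ on plays is absolutely continuous with respect to $Q'$, then the total variation distance between $Q(\cdot\mid h_t)$ and $Q'(\cdot\mid h_t)$ tends to 0, $Q$-almost surely.

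**Theorem 3.** *Let $X$ be an oracle.*

1. *$X$ computes a universal strategy for $O_{\rm poly}$ if and only if $X$ is escaping.*
2. *$X$ computes a universal strategy for $O_{\rm comp}$ if and only if $X$ is escaping and is also high or PA.*

*In each case, if the condition holds, then $X$ computes a member of $\mathcal U$ that is strongly universal for the union of the knowledge set and $\mathcal U$. Here $\Gamma$ is the group of polynomial-time sequences in case 1, and of computable sequences in case 2.*

For necessity, a universal strategy cannot wait forever in a trial, and so it computes a bound on how long it is likely to wait. An opponent that can approximate a larger bound will outwait it.

*Proof of necessity.* Let $U$ be $X$-computable and universal for $O_{\rm poly}$. For each $t$, consider the opponent that mixes uniformly until Alice plays 1 in some period at or after $t$, and then plays 0 forever. It belongs to $O_{\rm poly}$, so $\mathbb P^{U,R}(N_t=\infty)=0$. Hence $X$ can find a number $q(t)$ with
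$$\mathbb P^{U,R}(N_t\ge q(t))<4^{-t-1}.$$

Suppose $X$ is not escaping. Then, after finitely many changes, some limit-computable $f$ satisfies $f\ge q$ everywhere. By the limit lemma, $f(t)=\lim_r\varphi(t,r)$ for a computable $\varphi$. Compute $\varphi(t,0),\varphi(t,1),\dots$ in turn for $u$ steps in total, and let $f_u(t)$ be the largest value obtained, or 0 if there is none. As $u$ grows, $f_u(t)$ increases to a finite limit $\hat f(t)\ge q(t)$.

Define $S$ as follows. It begins a trial in period 0. After a trial begun in period $t$ yields the guess $n$, it plays 0 in each later period $u$ as long as $f_u(t)\le n$. In the first such period with $f_u(t)>n$, it begins a new trial.

This strategy is polynomial-time. It is also coordinateable. Alice ends any trial in progress and then plays 0. If another trial begins, in period $t$, she guesses $\hat f(t)$ and plays 0 forever.

By (1), with probability at least $1/2$ there is no $t$ for which a trial begun in period $t$ yields a guess of $q(t)$ or more. In that event every guess is eventually rejected, so $S$ mixes infinitely often. This contradicts universality. Thus $X$ is escaping. Since $O_{\rm poly}\subseteq O_{\rm comp}$, this argument covers both cases.

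Now let $U$ be universal for $O_{\rm comp}$. For each history $g$, form a sequence as follows. Start with the opponent's actions in $g$. Then repeatedly find an action to which $U$ gives probability above $1/3$, output it, and append it to the history for both players. These sequences form an $X$-computable list.

Every computable sequence $z$ belongs to $O_{\rm comp}$. By Lemma 1(c), some history $g$ of the play against $z$ has $\mu_g^U(z)>2/3$. The sequence formed from this $g$ is $z$. By Jockusch's theorem, $X$ is high or PA. □

**6.1. Certified blocks.** For sufficiency we need an effective version of Lemma 3. The good blocks of that lemma depend on $P$, and hence on the oracle. They also include a wait for $P$ to learn the opponent. We use merging to remove this wait, which lets us describe suitable blocks in terms of the opponent alone.

**Lemma 4.** *Let $S\in O_{\rm comp}$. There is a set of blocks, called $S$-certified, that is computably enumerable in $\emptyset'$, contains a block starting at each time, and has the following property. Let $P$ be constructed as in Lemma 2 from any list containing $S$ and the members of $\Gamma$. If $G$ has infinitely many $S$-certified blocks, then $U(P,G)$ and $S$ coordinate after every history.*

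*Proof.* Call $h$ *settled* if $\mu_h^S$ has an atom of mass at least $0.9$. A block from $t$ to $T$ is certified if there is a $t'$ with $t+1\le t'\le T-2$ such that the following hold.

(i) Let $|h|=t+1$ and $m(h)<N\le10t$. Under $\mathbb P_h^{\mathbf 0,S}$, the probability that $m(h_{t'})<N$ but the number of miscoordinations later reaches $N$ is at most $1/2$.

(ii) Let $|h|=t+1$ and let $D$ be deterministic. Under $\mathbb P_h^{D,S}$, the event
$$B_{t'}=\{m(h_{t'})<10t,\text{ and none of }h_{t+1},\dots,h_{t'}\text{ is settled}\}$$
has probability less than $1/2$.

(iii) Let $t\le|g|\le t'+2$. The plan for $g$, played from $g$ against $S$, makes $h_T$ settled with probability greater than $1/2$.

*Certified blocks exist.* Fix $t$. The finitely many probabilities in (i) tend to 0 as $t'$ grows.

For (ii), fix $h$ and let $K_n$ be the set of deterministic $D$ with $\mathbb P_h^{D,S}(B_n)\ge1/2$. These sets are closed and decreasing in the compact space of deterministic strategies. Suppose all are nonempty. Then some $D$ gives probability at least $1/2$ to plays with finitely many miscoordinations and no settled history from $h$ on. This contradicts Lemma 1(c). So (ii) holds for all large $t'$.

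Fix a $t'$ satisfying (i) and (ii). For each $g$ in (iii), Lemma 1(b) gives a deterministic strategy that coordinates with $S$ from $g$. Under it, by Lemma 1(c), the probability that $h_T$ is settled tends to 1. So (iii) can be met for large $T$.

*They are enumerable in $\emptyset'$.* A history $h$ is settled exactly when, for every $n$, some word of length $n$ has $\mu_h^S$-probability at least $0.9$; such words are necessarily nested. Failure of this condition is computably enumerable, so $\emptyset'$ decides it. The same holds for (i), because each probability there is the limit of a computable nondecreasing sequence. Conditions (ii) and (iii) consist of finitely many strict inequalities between $\emptyset'$-computable reals, since only the choices of $D$ before $t'$ matter.

It remains to prove coordination. Write $U=U(P,G)$ and fix a starting history. Say that $U$ *defers* at $h$ if the current stage has completed its first two periods and is either listening, or free with deadline at most $|h|$. From such a history, $U$ follows $P$ up to and including the next miscoordination. Let $W$ be the set of settled histories at which $U$ defers.

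*Almost every play in $F$ visits $W$ only finitely often.* By Lemma 2 and the Blackwell–Dubins theorem, almost surely $\mathbb P_{h_t}^{U,S}$ and $\mathbb P_{h_t}^{U,\xi}$ differ by at most $0.1$ on every event, for all large $t$. Take such a $t$ with $h_t\in W$, and let $\mu_{h_t}^S(z)\ge0.9$.

We claim that $P$ follows $z$ along the continuation of $h_t$ in which both players follow $z$. Suppose instead that it first departs from $z$ in period $u$. Consider the event that the opponent plays $z_t,\dots,z_u$. On this event $U$ plays $z_t,\dots,z_{u-1}$. The event therefore has probability at least $0.9$ against $S$, and so at least $0.8$ against $\xi$. In particular, $\xi$ gives $z_u$ probability at least $0.8$ in period $u$. Then $P$ must choose $z_u$, a contradiction.

It follows that $\mathbb P_{h_t}^{U,S}(F)\le0.1$. On almost every play in $F$ this conditional probability tends to 1, so there are only finitely many visits to $W$.

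*Almost every play in $F$ visits $W$ infinitely often.* Let a certified block start at $t$, and condition on any history of length $t$. Let $J$ be the event that $F$ fails or that the play visits $W$ at some time at or after $t$. Define $\sigma$ as in Lemma 3. We first show that
$$\mathbb P(J\cup\{\sigma\le t'\})\ge1/2.\tag{2}$$

Condition further on $h_{t+1}$. If $\sigma\le t+1$, there is nothing to prove. Otherwise the current stage began before $t$. Its kind has been determined, its deadline is at most $t$, and its quota is at most $10t$. If it is passive, (i) shows that with probability at least $1/2$, either $\sigma\le t'$ or $\sigma=\infty$. In the latter case $F$ fails. If it is not passive, $U$ defers until the stage ends. Then (ii), with $D=P$, shows that with probability above $1/2$, either $\sigma\le t'$ or the play visits $W$. This proves (2).

If $\sigma\le t'$, the new stage has deadline $T$ and is free with probability $1/4$. In that case (iii) gives $h_T\in W$ with probability above $1/2$. Thus
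$$\mathbb P(J)\ \ge\ \mathbb P(J\cap\{\sigma>t'\})+\tfrac18\,\mathbb P(\sigma\le t')\ \ge\ \tfrac1{16}.$$
For each $n$, apply Lemma 1(a) to the event that $F$ occurs with no visit to $W$ at or after time $n$. There are infinitely many certified blocks, so this event is null, as claimed.

The last two conclusions together show that $F$ is null. □

*Proof of sufficiency in Theorem 3.* We first need an $X$-computable list of strategies that contains the knowledge set and $\Gamma$. In case 1, list all machines with polynomial clocks, replacing invalid outputs by 0.

In case 2, let a binary array $e=(e_{h,n})$ code the strategy
$$S(1\mid h)=\sum_{n\ge0}e_{h,n}\,\tfrac13\left(\tfrac23\right)^n.$$
Every computable strategy has a computable code. Start with $r=S(1\mid h)$ and verify one of the inequalities $r<2/3$ and $r>1/3$. In the first case output 0 and continue with $3r/2$. In the second, output 1 and continue with $(3r-1)/2$. Reading the sequences in Jockusch's list as codes gives the required list.

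In both cases $L$ is positive and $X$-computable. So $X$ computes a suitable $P$, by searching for an action with $\xi$-probability above $1/3$.

Since $X$ is escaping, it computes a weakly 2-generic sequence $Y=0^{n_1}1\,0^{n_2}1\cdots$. Let $n_k$ select the $k$-th block of $G$ from an effective enumeration of the blocks with the required starting time. Fix $S$ in the knowledge set and an integer $n$. By Lemma 4, the strings that encode at least $n$ $S$-certified blocks form a dense set that is computably enumerable in $\emptyset'$. So $G$ has infinitely many $S$-certified blocks.

The patient strategy $U(P,G)$ is $X$-computable. It is strongly universal for the knowledge set by Lemma 4, and for $\mathcal U$ by Theorem 1. □

**Corollary 3.** *No limit-computable strategy is universal for $O_{\rm poly}$. The oracle $\emptyset''$ computes a patient strategy that is strongly universal for $O_{\rm comp}$. There is also a patient strategy, strongly universal for $O_{\rm comp}$, from which the halting problem cannot be computed.*

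*Proof.* The oracle $\emptyset'$ is not escaping. The oracle $\emptyset''$ is high and computes a function that dominates all limit-computable functions.

For the last claim, take a PA oracle $X_0$ that does not compute $\emptyset'$ (Jockusch and Soare (1972)). For each machine, the set of $Y$ for which it computes $\emptyset'$ from the pair $(X_0,Y)$ is nowhere dense. Indeed, if this set were dense above some string, $X_0$ could compute $\emptyset'$ by searching the extensions of that string for halting computations. The weakly 2-generic sequences are comeager, so one of them avoids all these sets. Apply Theorem 3 to the resulting pair. □

## 7. Concluding Remarks

Strangers whose labels differ by a member of a fixed countable group do not need a common list of possible opponents. It is enough that each plays a patient strategy, and patience leaves room to be universal for any knowledge set satisfying (A) or (B). For computable opponents, the power needed to be universal divides into two parts: listing the possible conventions and outlasting the possible passwords. The halting problem is neither necessary nor sufficient.

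We have not characterized the knowledge sets of arbitrary cardinality that admit a universal strategy. We also give no bound on the number of miscoordinations. In particular, our results do not subsume Theorem 4 of Leshno and Sudan, which obtains a uniformly coordinateable universal strategy under a uniformity assumption on the opponents.
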